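# A Short Proof of the Accelerated Rate for Cubic Regularized Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamzolov, Ziu, Agafonov and Takáč introduced an adaptive accelerated cubic Newton method with inexact Hessians. They gave it the rate $O(\delta R^2/T^2+MR^3/T^3)$ and deduced an $O(T^{-2})$ rate for a Quasi-Newton method on convex functions. We give a short, self-contained proof for their method, with their parameters. One inequality compares the cubic step with an arbitrary point, and the induction then consists of subtracting two inequalities.

The original proof needs a safeguard that makes the method redo earlier iterations. With one further estimate, we show that the iteration complexity holds without it. An example shows that the corresponding bound on every individual iterate can then fail.

## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

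with the Euclidean norm on vectors and the operator norm on matrices.

**Assumption 1.1.** The function $f\in C^2$ is convex and has a minimizer $x^*$.

**Assumption 1.2.** For all $x,y$, $\ \|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|$.

**Assumption 1.3.** For all $x,y$, $\ \|\nabla f(x)-\nabla f(y)\|\le L_1\|x-y\|$.

The first two assumptions hold throughout. The third is used only for the Quasi-Newton results of Section 4.

### 1.1 Cubic Quasi-Newton methods

Kamzolov et al. [1] replace the Hessian in the accelerated Cubic Regularized Newton (CRN) method by an approximation $B_t$. They compensate for its error with a quadratic term, whose coefficient $\delta_t$ is found by backtracking. Their main result [1, Theorems 3.1 and B.6] says that a point with $f(x_T)-f(x^*)\le\varepsilon$ is found in

$$T=O(1)\max\left\{\Big(\frac{\delta_TR^2}{\varepsilon}\Big)^{1/2},\ \Big(\frac{MR^3}{\varepsilon}\Big)^{1/3}\right\} \tag{2}$$

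iterations, where $M\ge2L_2$ and $R=\|x_0-x^*\|$. Iteration counts are understood to be rounded up. For L-BFGS matrices, $\delta_T$ can be replaced by $L_1$ [1, Theorem 4.2].

### 1.2 How to shorten the proof

The proof in [1] measures the progress of a step by a minimum of two powers of the new gradient norm. It splits into two cases to establish this estimate. It splits again inside the induction, where each power is handled by its own Fenchel conjugate.

We instead describe the step by an upper bound on $f(x^+)$ that holds at every comparison point $z$. All uses of the step then come from a choice of $z$, as Table 1 shows.

*Table 1. The two proofs.*

| Task | In [1] | Here |
|---|---|---|
| Backtracking stops | Lemmas A.1 and A.3, two cases | Take $z$ on a ray in the direction $-\nabla f(x^+)$ |
| Basic rate | Two phases and a cited recurrence lemma | Take $z=(1-\alpha_t)x_t+\alpha_tx^*$ |
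| Accelerated rate | Lemmas B.1–B.4, two conjugate estimates | Take $z=(1-\alpha_t)x_t+\alpha_ty_{t+1}$ |

### 1.3 Related literature

**Cubic regularization with inexact Hessians.** The CRN method is due to Nesterov and Polyak [2], and its acceleration to Nesterov [3]. Apart from [1], the closest work is by Ghadimi, Liu and Zhang [4]. Their Lemmas 6–10 already contain the quadratic-plus-cubic estimating sequence and the two-case progress estimate, for known error bounds. Agafonov et al. [5] use this scheme with prescribed inexactness levels. We keep the estimating sequence, since it is part of the algorithm.

**Other accelerated methods.** Further accelerated Quasi-Newton methods appear in [6, 7]. Chen et al. [8] and Agafonov et al. [9] improve the exponent $1/3$ in (2) to $2/7$, using different algorithms and an operator-norm bound on the Hessian error. Doikov [10] gives a short analysis of another $O(T^{-3})$ method, which uses exact Hessians and a known bound on $R$. We know of no proof of (2) for the adaptive method of [1] other than the original one.

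**Borrowed ideas.** Viewing a Newton step as an approximate proximal step is the approach of Monteiro and Svaiter [11]. The comparison point $(1-\alpha_t)x_t+\alpha_ty_{t+1}$ comes from the first-order analyses of Nesterov [12] and Tseng [13]. The obstacle behind the safeguard is the familiar one-step lag of the regularizer in adaptive dual averaging; see McMahan [14]. We handle it with a weighted maximum, as in the classical Schur test.

### 1.4 Contribution

- **A shorter proof.** Lemmas 2.2, B.1 and B.2 give the accelerated rate for the safeguarded method, which is the case treated in [1]. The induction lemma has no case distinction and uses no conjugate functions.
- **No safeguard.** We prove (2) also for the unsafeguarded method [1, Algorithm 2]. A proof without the extra condition is asked for in [1, Remark B.5].
- **A limitation.** Without the safeguard, (2) bounds the time at which an $\varepsilon$-solution first appears. We show that it cannot in general be read as a bound on the last iterate.

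### 1.5 Organization

Section 2 treats the adaptive step and the basic method, Section 3 the accelerated method, and Section 4 the Quasi-Newton matrices. Their proofs are in Appendices A, B and C. Appendix D contains the example.

## 2 The adaptive inexact cubic step for convex functions

Fix $M\ge2L_2$. For a matrix $B\succeq0$ and a number $\delta\ge0$ with $M+\delta>0$, the step from $v$ is

$$x^+=v+\operatorname*{argmin}_{s}\Big\{\langle\nabla f(v),s\rangle+\tfrac12\langle Bs,s\rangle+\tfrac\delta2\|s\|^2+\tfrac M6\|s\|^3\Big\}. \tag{3}$$

As in [1], the error of $B$ is measured in one direction only.

**Definition 2.1.** The matrix $B$ is *$\delta$-inexact along the step* if

$$\|(\nabla^2f(v)-B)(x^+-v)\|\le\delta\|x^+-v\|. \tag{4}$$

The method checks the computable test

$$\langle\nabla f(x^+),v-x^+\rangle\ge\min\left\{\frac{\|\nabla f(x^+)\|^2}{4\delta},\ \frac{\|\nabla f(x^+)\|^{3/2}}{\sqrt{3M}}\right\}, \tag{5}$$

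where an entry with a zero denominator is omitted. Write $l(z,x)=f(x)+\langle\nabla f(x),z-x\rangle$. By convexity, $l(z,x)\le f(z)$. Our analysis rests on the bound

$$f(x^+)\le l(z,x^+)+\frac{c\,\delta}{4}\|z-v\|^2+\frac{4M}{9}\|z-v\|^3\qquad\text{for all }z\in\mathbb R^d. \tag{6}$$

**Lemma 2.2.**

(a) Condition (4) implies (6) with $c=2$. It also implies (5), strictly unless $\nabla f(x^+)=0$.

(b) The test (5) implies (6) with $c=4$.

An *adaptive step* starts with the previously accepted value of $\delta$, or with $\delta_{\rm init}$ at the first iteration. It multiplies $\delta$ by $\gamma>1$ and recomputes (3) until (5) holds. The value accepted at iteration $t$ is $\delta_t$, so $(\delta_t)$ is nondecreasing. In [1], ties in (5) are rejected. By the strictness in (a), this changes nothing below, provided that one stops at a zero gradient.

If $\delta_{\rm init}>0$ and the matrices are $\delta_{\max}$-inexact along all trial steps, part (a) shows that backtracking stops and that

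$$\delta_t\le\max\{\delta_{\rm init},\gamma\delta_{\max}\}. \tag{7}$$

We use the weights

$$\alpha_t=\frac3{t+3},\qquad W_t=\frac{t(t+1)(t+2)}6,\qquad a_t=W_{t+1}-W_t=\alpha_tW_{t+1}. \tag{8}$$

They satisfy

$$\alpha_t^2W_{t+1}=\frac32\,\frac{(t+1)(t+2)}{t+3},\qquad \alpha_t^3W_{t+1}=\frac92\,\frac{(t+1)(t+2)}{(t+3)^2}. \tag{9}$$

The non-accelerated result [1, Theorem 2.2] is a first consequence of (6).

**Theorem 2.3.** Let each $x_{t+1}$ be obtained from $x_t$ by an adaptive step, and let $D=\sup\{\|x-x^*\|:f(x)\le f(x_0)\}$ be finite. Then, for $T\ge1$,

$$f(x_T)-f(x^*)\le\frac{9\delta_{T-1}D^2}{2T}+\frac{12MD^3}{T^2}.$$

## 3 The adaptive accelerated method for convex functions

The method of [1] maintains the function

$$\psi_t(x)=\frac{\lambda_t}2\|x-x_0\|^2+\frac{\mu_t}3\|x-x_0\|^3+\sum_{j=0}^{t-1}a_j\,l(x,x_{j+1}). \tag{10}$$

In the notation of [1], $W_{t+1}=1/A_t$, $\lambda_t=\bar\kappa_2^t$ and $\mu_t=\bar\kappa_3^t$.

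> **Algorithm 1** ([1, Algorithm 2]). Set $y_0=x_0$. For $t=0,1,\dots$:
>
> 1. Set $v_t=(1-\alpha_t)x_t+\alpha_ty_t$.
> 2. Take an adaptive step from $v_t$ with the matrix $B_t$, obtaining $x_{t+1}$ and $\delta_t$.
> 3. Set $\lambda_{t+1}=c\,\delta_t\alpha_t^2W_{t+1}$ and $y_{t+1}=\operatorname{argmin}\psi_{t+1}$.

The value of $\lambda_0$ does not affect the iterates, and we take $\lambda_0=0$. The theorem is stated twice in [1], with different parameters. We cover both versions.

- **Option A** ([1, Theorem B.6]). Here $c=4$ and $\mu_t=\frac{8M}3\alpha_t^3W_{t+1}$. We require only that the steps pass the test (5).
- **Option B** ([1, Theorem 3.1]). Here $c=2$ and $\mu_t=\frac{8M}3\alpha_{t+1}^3W_{t+2}$. As in that theorem, $B_t$ is assumed $\delta_t$-inexact along the accepted step.

Under either option, Lemma 2.2 gives (6) for every accepted step, with the same $c$. By (9), the sequences $(\lambda_t/t)_{t\ge1}$ and $(\mu_t)_{t\ge0}$ are nondecreasing, and

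$$\lambda_{t+1}\le6(t+1)\delta_t,\qquad \tfrac{8M}3\alpha_t^3W_{t+1}\le\mu_t\le12M. \tag{11}$$

The full method [1, Algorithm 3] adds the safeguard

$$\lambda_{t+1}\le2\lambda_t\qquad\text{or}\qquad\|y_{t+1}-y_t\|\le\|y_{t+1}-x_0\|. \tag{12}$$

The norm inequality is printed in reverse in [1]. We state it in the direction used in the proof of Lemma B.4 there. When the check fails, the method raises $\delta_{t-1}$ to $\delta_t$ and recomputes from $y_t$ onward. Raising $\delta$ preserves (6), so the theorem below also applies to the iterates retained by that method.

**Theorem 3.1.** Let Assumptions 1.1 and 1.2 hold, let $M\ge2L_2$, and run $T\ge1$ iterations of Algorithm 1 with Option A or B.

(i) If (12) holds for all $t<T$, then

$$f(x_T)-f(x^*)\le\frac{18\,\delta_{T-1}R^2}{T^2}+\frac{24\,MR^3}{T^3}. \tag{13}$$

(ii) Whether or not (12) holds, there is an absolute constant $C$ such that

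$$\min_{1\le t\le T}f(x_t)-f(x^*)\le C\left(\frac{\delta_{T-1}R^2}{T^2}+\frac{MR^3}{T^3}\right). \tag{14}$$

In particular, the first index $T\ge1$ with $f(x_T)-f(x^*)\le\varepsilon$ obeys (2). Such an index exists whenever $(\delta_t)$ is bounded, as in (7).

If the approximation can be refined on demand, substitution in (2) gives the complexity of the exact accelerated CRN method.

**Corollary 3.2.** If $\delta_t\le M^{2/3}\varepsilon^{1/3}$ throughout, then $O(1)(MR^3/\varepsilon)^{1/3}$ iterations suffice.

The minimum in (14) cannot be dropped.

**Proposition 3.3.** For Option B without the safeguard, no absolute constant $C$ makes (14) true with $f(x_T)$ in place of $\min_{1\le t\le T}f(x_t)$.

## 4 Quasi-Newton approximation

Start from $0\preceq B^0\preceq L_1I$ and let $B_t=B^m$, where

$$B^{i+1}=B^i-\theta'\,\frac{B^is_i(B^is_i)^\top}{\langle B^is_i,s_i\rangle}+\theta\,\frac{q_iq_i^\top}{\langle q_i,s_i\rangle},\qquad\theta,\theta'\in[0,1]. \tag{15}$$

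Terms with a zero denominator are dropped. Standard L-BFGS has $\theta=\theta'=1$, and the damped versions in [1] have $\theta=1/m$. Each pair $(s_i,q_i)$ may be of either of two kinds.

**History.** For points $z_i$ visited earlier, $s_i=z_{i+1}-z_i$ and $q_i=\nabla f(z_{i+1})-\nabla f(z_i)$.

**Sampling.** The vector $s_i$ is arbitrary and $q_i=\nabla^2f(z)s_i$, where $z$ is the current point.

**Theorem 4.1.** Let Assumptions 1.1–1.3 hold. Put $\delta_{\max}=(1+m\theta)L_1$ and let $0<\delta_{\rm init}\le\delta_{\max}$. Then Algorithm 1, with the matrices (15) and either option, finds an $\varepsilon$-solution in

$$O(1)\max\left\{\Big(\frac{L_1R^2}\varepsilon\Big)^{1/2},\ \Big(\frac{MR^3}\varepsilon\Big)^{1/3}\right\}$$

iterations, with or without the safeguard. The constant depends only on $\gamma$ and $m\theta$. The hypothesis of Option B holds automatically if $\delta_{\rm init}=\delta_{\max}$.

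This is [1, Theorem 4.2]. Its non-accelerated counterpart follows in the same way from Theorem 2.3.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.2.** Put $g=\nabla f(x^+)$, $h=v-x^+$ and $w=v-z$, so that

$$f(x^+)-l(z,x^+)=\langle g,w-h\rangle.$$

Define $\rho\ge0$ by $\|g\|=\max\{4\delta\rho,3M\rho^2\}$. The test (5) then reads $\langle g,h\rangle\ge\rho\|g\|$.

(a) Let $r=\|h\|$, $\zeta=\delta+\frac M2r$ and $\eta=\delta+\frac M4r$. Optimality in (3) gives $\nabla f(v)=Bh+\zeta h$. By Taylor's formula, $L_2\le M/2$ and (4),

$$\|g-\zeta h\|\le\|g-\nabla f(v)+\nabla^2f(v)h\|+\|(B-\nabla^2f(v))h\|\le\eta r.$$

Since $2\langle h,w-h\rangle=\|w\|^2-r^2-\|w-h\|^2$, it follows that

$$\begin{aligned}
2\langle g,w-h\rangle&\le2\zeta\langle h,w-h\rangle+2\eta r\|w-h\|\\
&\le\zeta\|w\|^2-(\zeta-\eta)\big(r^2+\|w-h\|^2\big)\\
&\le\delta\|w\|^2+\tfrac M4\big(2r\|w\|^2-r^3\big)\ \le\ \delta\|w\|^2+\tfrac M3\|w\|^3.
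\end{aligned}$$

The last step uses $3r\|w\|^2\le r^3+2\|w\|^3$. This proves (6) with $c=2$, even with $M/6$ in place of $4M/9$. If $g=0$, the test is trivial. Otherwise the choice $w=2\rho g/\|g\|$ gives

$$\langle g,h\rangle\ge2\rho\|g\|-2\delta\rho^2-\tfrac43M\rho^3\ge\big(2-\tfrac12-\tfrac49\big)\rho\|g\|>\rho\|g\|.$$

(b) We have $\rho(\|w\|-\rho)\le\frac14\|w\|^2$ and $\rho^2(\|w\|-\rho)\le\frac4{27}\|w\|^3$. Hence the test gives

$$\langle g,w-h\rangle\le\|g\|(\|w\|-\rho)\le\max\big\{\delta\|w\|^2,\tfrac{4M}9\|w\|^3\big\}.\qquad\blacksquare$$

**Proof of Theorem 2.3.** We follow the argument of [2, 4], using (6) with $c=4$ and $v=x_t$. The choice $z=x_t$ gives $f(x_{t+1})\le f(x_t)$, so $\|x_t-x^*\|\le D$. Put $F_t=f(x_t)-f(x^*)$. The choice $z=(1-\alpha_t)x_t+\alpha_tx^*$, together with (9), gives

$$W_{t+1}F_{t+1}\le W_tF_t+\tfrac32(t+1)\delta_tD^2+2MD^3.$$

Sum over $t<T$ and divide by $W_T$. $\blacksquare$

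## Appendix B. Proofs for Section 3

Translate the variable and the function so that $x_0=0$ and $f(x^*)=0$. Then $f\ge0$ and $l(x^*,\cdot)\le0$, so

$$\psi_t(x^*)\le\tfrac{\lambda_t}2R^2+\tfrac{\mu_t}3R^3. \tag{16}$$

The first lemma is the standard uniform convexity estimate; compare [3, Lemma 4].

**Lemma B.1.** For every $x$,

$$\psi_t(x)\ge\psi_t(y_t)+\tfrac{\lambda_t}2\|x-y_t\|^2+\tfrac{\mu_t}6\|x-y_t\|^3.$$

**Proof.** For all $x$ and $y$,

$$\big\langle\|x\|x-\|y\|y,\,x-y\big\rangle=\tfrac12(\|x\|+\|y\|)\big(\|x-y\|^2+(\|x\|-\|y\|)^2\big)\ge\tfrac12\|x-y\|^3.$$

As $\nabla\psi_t(y_t)=0$, this yields $\langle\nabla\psi_t(x),x-y_t\rangle\ge\lambda_t\|x-y_t\|^2+\frac{\mu_t}2\|x-y_t\|^3$ for every $x$. Integrate along the segment from $y_t$ to $x$. $\blacksquare$

The second lemma is the whole induction step.

**Lemma B.2.** Let $E_t=W_tf(x_t)-\psi_t(y_t)$. Then $E_0=0$ and

$$E_{t+1}-E_t\le\frac{\lambda_{t+1}-2\lambda_t}4\|y_{t+1}-y_t\|^2-\frac{\lambda_{t+1}-\lambda_t}2\|y_{t+1}\|^2. \tag{17}$$

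**Proof.** Let $r=\|y_{t+1}-y_t\|$ and $z=(1-\alpha_t)x_t+\alpha_ty_{t+1}$, so that $\|z-v_t\|=\alpha_tr$. Multiply (6) by $W_{t+1}$. The function $l(\cdot,x_{t+1})$ is affine and lies below $f$, so (11) and the definition of $\lambda_{t+1}$ give

$$W_{t+1}f(x_{t+1})\le W_tf(x_t)+a_tl(y_{t+1},x_{t+1})+\tfrac{\lambda_{t+1}}4r^2+\tfrac{\mu_t}6r^3.$$

By (10), Lemma B.1 and $\mu_{t+1}\ge\mu_t$,

$$\psi_{t+1}(y_{t+1})\ge\psi_t(y_t)+a_tl(y_{t+1},x_{t+1})+\tfrac{\lambda_t}2r^2+\tfrac{\mu_t}6r^3+\tfrac{\lambda_{t+1}-\lambda_t}2\|y_{t+1}\|^2.$$

Subtract the second inequality from the first. $\blacksquare$

**Proof of Theorem 3.1(i).** Condition (12) makes the right side of (17) nonpositive. Hence $E_T\le0$, and

$$W_Tf(x_T)\le\psi_T(y_T)\le\psi_T(x^*)\le3T\delta_{T-1}R^2+4MR^3$$

by (16) and (11). Divide by $W_T\ge T^3/6$. $\blacksquare$

This completes the proof for the safeguarded method. What follows is needed only to remove the safeguard.

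**Proof of Theorem 3.1(ii).** Condition (12) always holds at $t=0$. So if $R=0$, part (i) shows that $x_1$ is optimal. Assume $R>0$, and for $1\le t\le T$ put

$$\sigma_t=\lambda_t+\mu_tR,\qquad u_t=\frac{\sigma_t^{1/3}}{t+5},\qquad K=\max_{1\le j\le T}\frac{\|y_j\|^2}{u_j}.$$

We show that the iterate at which $u_t$ is smallest satisfies (14).

*Step 1: the accumulated error.* The numbers $\beta_j=\lambda_j/(j+5)$ are nondecreasing, and $\lambda_{j+1}-2\lambda_j\le(j+6)(\beta_{j+1}-\beta_j)$. Inserting $\|y_{j+1}-y_j\|^2\le2\|y_{j+1}\|^2+2\|y_j\|^2$ in (17) gives

$$2(E_{j+1}-E_j)\le\max\{\lambda_{j+1}-2\lambda_j,0\}\,\|y_j\|^2\le(j+6)(\beta_{j+1}-\beta_j)\|y_j\|^2.$$

The right side vanishes for $j=0$. For $1\le j<t$ we have $j+6\le\frac76(j+5)$ and $\sigma_j\le(t+5)\beta_j+\mu_tR$. Summing, and bounding a lower Riemann sum by its integral, we obtain

$$\begin{aligned}
2E_t&\le\tfrac76K\sum_{j=1}^{t-1}(\beta_{j+1}-\beta_j)\big((t+5)\beta_j+\mu_tR\big)^{1/3}\\
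&\le\tfrac76K\int_0^{\beta_t}\big((t+5)\beta+\mu_tR\big)^{1/3}d\beta\ \le\ \tfrac78K\sigma_tu_t.
\end{aligned} \tag{18}$$

*Step 2: absorbing the error.* Let $d_t=\|y_t-x^*\|$. Lemma B.1 at $x^*$ and (16) give

$$2W_tf(x_t)+\lambda_td_t^2+\tfrac{\mu_t}3d_t^3\le\lambda_tR^2+\tfrac{2\mu_t}3R^3+2E_t.$$

We have $d_t^3\ge3Rd_t^2-4R^3$, because $(d_t-2R)^2(d_t+R)\ge0$. Using this and (18), and dividing by $\sigma_t$, we get

$$\frac{2W_t}{\sigma_t}f(x_t)+d_t^2\le2R^2+\tfrac78Ku_t\qquad(1\le t\le T). \tag{19}$$

At an index $s$ attaining $K$, this implies $(\|y_s\|-R)^2\le2R^2+\frac78\|y_s\|^2$. Hence $\|y_s\|\le17R$, that is, $Ku_s\le289R^2$.

Now let $\tau$ minimize $u_t$ over $1\le t\le T$. Then $Ku_\tau\le289R^2$, so the right side of (19) at $\tau$ is at most $256R^2$. Since $(\tau+5)^3\le216W_\tau$ and $u_\tau\le u_T$,

$$f(x_\tau)\le\frac{128R^2\sigma_\tau}{W_\tau}\le128\cdot216\,R^2u_T^3\le128\cdot216\,R^2\,\frac{6T\delta_{T-1}+12MR}{T^3}.$$

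This is (14), with a constant that we have not optimized.

Finally, if the first $\varepsilon$-solution has index $T\ge2$, the left side of (14) at horizon $T-1$ exceeds $\varepsilon$. One of the two terms on the right then exceeds $\varepsilon/2$. Since $(\delta_t)$ is nondecreasing, (2) follows. $\blacksquare$

## Appendix C. Proof for Section 4

**Proof of Theorem 4.1.** Every pair satisfies $\|q_i\|^2\le L_1\langle q_i,s_i\rangle$. For history pairs, this is the inequality

$$\|\nabla f(x)-\nabla f(y)\|^2\le L_1\langle\nabla f(x)-\nabla f(y),x-y\rangle,$$

valid for every convex function with an $L_1$-Lipschitz gradient [15, Theorem 2.1.5]. For sampled pairs, it follows from $0\preceq\nabla^2f\preceq L_1I$.

The term added in (15) therefore lies between $0$ and $\theta L_1I$. By the Cauchy–Schwarz inequality, the subtracted term lies between $0$ and $B^i$. Induction on $i$ gives $0\preceq B_t\preceq\delta_{\max}I$.

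The Hessian lies in the same interval, so $\|B_t-\nabla^2f(v_t)\|\le\delta_{\max}$. This proves the claim about Option B. By (7), $\delta_t\le\gamma(1+m\theta)L_1$, and Theorem 3.1 applies. $\blacksquare$

## Appendix D. The last iterate without the safeguard

Nothing above depends on this appendix.

**Proof of Proposition 3.3.** On $\mathbb R^2$, take $f(x)=\frac12\|x-x^*\|^2$ with $x^*=(1,0)$ and $x_0=0$. Then $R=1$, and we may take $M=L_2=0$.

Let $p_0=0$ and $p_t=(\frac14,(-1)^tr_t)$ for $t\ge1$, where $r_1=\sqrt3/4$ and $r_{t+1}>r_t$ solves $r_{t+1}(r_{t+1}-r_t)=\frac18$. Then $r_t^2\ge t/8$ and

$$\langle p_{t+1},x^*-p_t\rangle=\|p_{t+1}\|^2\qquad(t\ge0).$$

So the orthogonal projector $P_t$ onto the line spanned by $p_{t+1}$ satisfies $P_t(x^*-p_t)=p_{t+1}$.

Fix $k\ge1$ and redefine $P_k=I$. Take $\gamma>5$, $\delta_{\rm init}=\gamma^{-k}$ and

$$B_t=I+\gamma^{t-k}(2P_t-I)\succeq0\qquad(0\le t\le k).$$

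In the notation of Appendix A, a trial step has $g=(B_t-I+\delta I)h$. The matrix $2P_t-I$ is an isometry. Hence, if $t\ge1$ and $v_t\ne x^*$, the trial value $\delta=\gamma^{t-1-k}$ gives $\|g\|\ge(\gamma-1)\delta\|h\|>4\delta\|h\|$ and fails (5). The value $\delta=\gamma^{t-k}$ satisfies (4) and is accepted.

As long as $v_t\ne x^*$, we therefore have $\delta_t=\gamma^{t-k}$, the hypothesis of Option B holds, and

$$x_{t+1}-x^*=\frac{2\delta_t}{1+2\delta_t}P_t(v_t-x^*),\qquad y_{t+1}=\frac{\lambda_t}{\lambda_{t+1}}y_t-\frac{x_{t+1}-x^*}{2\delta_t\alpha_t}.$$

Let $\gamma\to\infty$. For $t<k$, both $\delta_t$ and $\lambda_t/\lambda_{t+1}$ tend to zero. Induction on $t\le k$ gives $y_t\to p_t$ and $v_t-x^*\to\alpha_t(p_t-x^*)\ne0$. In particular, $v_t\ne x^*$ for large $\gamma$. At the last step $\delta_k=1$, so

$$f(x_{k+1})\ \longrightarrow\ \frac{2\|p_k-x^*\|^2}{(k+3)^2}\ \ge\ \frac{k}{4(k+3)^2}.$$

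A last-iterate version of (14) would give $f(x_{k+1})\le C/(k+1)^2$, which is false for large $k$. $\blacksquare$
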